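# An $N^{2/3}$ Regret Barrier for Policy Search with Linear Action-Value Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) tunes a policy from observed returns, and its regret deteriorates as the number of policy parameters grows. Temporal differences are a natural remedy, since they let one transition inform many policies. We study how much they can help when every policy in the class has an action-value function that is linear in $d$ known features, with otherwise arbitrary dynamics. Let the return and the critic weights have Matérn smoothness $\nu>1$ in the $d_\theta$ policy parameters, and hold $d$, $d_\theta$, $\nu$ and the discount factor fixed. If $d_\theta\ge q:=\max\{7,\lceil2\nu\rceil+2\}$ and $d\ge q+3$, we prove that the minimax cumulative regret over $N$ episodes is $\tilde\Theta(N^{2/3})$, although $N$ episodes suffice to identify an $\tilde O(N^{-1/2})$-optimal parameter. The same rate holds for finite classes of $N$ policies whenever $d\ge10$. The matching algorithm changes the parameter within a roll-out. This is necessary: learners that keep one parameter per roll-out have minimax regret $\tilde\Theta(N^{(\nu+d_\theta)/(2\nu+d_\theta)})$, the black-box rate, already for $d=2$. Our upper bound is exponential in $d$, which we show to be unavoidable for finite classes.

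## 1. Introduction

Policy search looks for the best controller in a prescribed family, which need not contain an optimal policy. BO treats this task as the maximization of an unknown smooth function of the parameters (Srinivas et al., 2012). Under Matérn smoothness $\nu$ in $d_\theta$ parameters, the best possible regret from returns alone is of order $N^{(\nu+d_\theta)/(2\nu+d_\theta)}$ (Scarlett et al., 2017; Li & Scarlett, 2022). This is almost linear when $d_\theta$ is large.

A roll-out contains much more than its return. Lederer et al. (2026) exploit this by modelling the value as a joint function of state and parameter and conditioning a Gaussian process on temporal differences. Their experiments show clear gains. Their stated regret bound, however, does not improve on the black-box rate, and they leave scaling to many parameters open. This raises a basic question. If each policy has a simple critic, can temporal differences deliver $\sqrt N$ regret however large the policy class is?

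**Contributions:** We answer this question in the negative for linear action-value critics, and we identify the rate that replaces $\sqrt N$. All rates are worst-case over features, policy classes and dynamics, for fixed dimensions and discount factor.

- **An $N^{2/3}$ lower bound:** With ten features and $N$ policies, every learner can be forced to incur regret $\tilde\Omega(N^{2/3})$. The same holds for Matérn-smooth classes with $d_\theta\ge q$ and $d\ge q+3$, where $q=\max\{7,\lceil2\nu\rceil+2\}$. The learner may know the rewards and choose arbitrary actions.

- **A matching algorithm:** For any fixed number of features, we evaluate all policies of a finite class to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2}\log|\Theta|)$ episodes, without Bellman completeness or a simulator. This yields regret $\tilde O(d_\theta^{1/3}N^{2/3})$ for smooth classes.

- **Necessity of switching:** A learner that holds the parameter fixed during each roll-out, as BO methods do, cannot beat the black-box rate, even with two features and complete trajectories.

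Section 2 sets up the problem, and Section 3 presents the algorithm and the bounds. Earlier work is discussed in Section 4 and open questions in Section 5. The appendices contain the proofs.

## 2. Problem Statement

We consider a Markov decision process (MDP)
$$s_{t+1}\sim p(\cdot\mid s_t,a_t),\qquad s_0\sim\rho,$$
on Borel spaces $\mathcal S,\mathcal A$, with bounded reward $r(s,a)$, discount factor $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. The learner is given measurable policies $\pi(\cdot,\theta):\mathcal S\to\mathcal A$, $\theta\in\Theta$, but not $p$, $r$ or $\rho$. Let $Q(s,a,\theta)$ be the expected discounted return of playing $a$ in $s$ and following $\pi(\cdot,\theta)$ afterwards. Set
$$V(s,\theta)=Q(s,\pi(s,\theta),\theta),\qquad J(\theta)=\mathbb E_{s_0\sim\rho}V(s_0,\theta).$$

**Assumption 2.1.** There is a known measurable map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. For every $\theta\in\Theta$ there is an unknown $w(\theta)$ with $\|w(\theta)\|\le1$ such that $Q(s,a,\theta)=\phi(s,a)^\top w(\theta)$ for all $s,a$.

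This is the familiar actor-critic requirement that the critic can represent each actor in the class. Karimi & Tan (2025) call it partial $q^\pi$-realizability. Nothing is assumed about policies outside the class. The assumption implies $|V|\le1$ and, through the Bellman equation, $|r|\le2$.

We study finite sets $\Theta$ as well as the following smooth classes.

**Assumption 2.2.** We have $\Theta=[0,1]^{d_\theta}$, $\|J\|_k\le1$ and $\sum_{j=1}^d\|w_j\|_k^2\le1$. Here $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS) of the Matérn kernel $k$ with smoothness $\nu>1$, unit variance and unit lengthscale.

The condition on $J$ is the standard one in BO. The condition on $w$ places $Q$ in the RKHS of the product of $k$ and the linear kernel in $\phi$. It is an action-value counterpart of the assumption of Lederer et al. (2026), who constrain $V$ instead. Our lower bounds do not apply under their assumption, because $V(s,\cdot)$ varies rapidly in our hard instances.

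A learner interacts with the MDP for $N$ episodes. A *fixed-parameter learner* selects $\theta_n$ before episode $n$ and follows $\pi(\cdot,\theta_n)$ throughout. An *unrestricted learner* may select each action from everything observed so far. Both observe states and rewards, and both may randomize. Their regret is
$$R_N=N\sup_{\theta\in\Theta}J(\theta)-\mathbb E\sum_{n=1}^N\sum_{t=0}^\infty\gamma^t r(s_t^n,a_t^n).$$
For a fixed-parameter learner this is the usual expected cumulative regret. Our algorithms observe only $O(H\log N)$ steps per episode but are charged for the whole episode. Our lower bounds allow the entire trajectory to be observed.

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and powers of $\log N$, both of which may depend on $\gamma,\nu,d,d_\theta$.

## 3. Minimax Regret of Policy Search with Linear Critics

Section 3.1 recalls what returns alone achieve. Section 3.2 shows how to evaluate all policies from shared temporal differences, and Section 3.3 converts this into a regret bound. Section 3.4 gives the matching lower bound. Section 3.5 shows that two features of the algorithm cannot be avoided.

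### 3.1. Black-Box Baselines

We use two known results for noisy evaluations with independent, centred and bounded noise. Among $P$ arms, regret $O(\sqrt{PN})$ is attainable (Audibert & Bubeck, 2009). For a function on $[0,1]^{d_\theta}$ with $\|J\|_k\le1$, regret $\tilde O(N^{(\nu+d_\theta)/(2\nu+d_\theta)})$ is attainable (Salgia et al., 2021; Li & Scarlett, 2022).

Both apply to fixed-parameter learners. Truncate each return at a time $t$ with $\gamma^t\le N^{-2}$, and round it randomly to $\pm2H$ so that its mean is preserved. The resulting interaction is within total variation $1/N$ of one with unbiased observations of $J$.

### 3.2. Evaluating All Policies from Temporal Differences

Let $\Theta$ be finite. Every transition gives a temporal difference for every policy,
$$\delta_t(\theta,w)=\phi(s_t,a_t)^\top w-r(s_t,a_t)-\gamma\,\phi\big(s_{t+1},\pi(s_{t+1},\theta)\big)^\top w.$$
At $w=w(\theta)$ it has conditional mean zero, whichever policy chose $a_t$. The difficulty is that extrapolating these equations to new feature vectors can amplify errors faster than discounting damps them.

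We keep a confidence set $\mathcal C_\theta$ for each critic. We also keep one symmetric convex body $\mathcal B\subset\mathbb R^d$ whose norm $\|\cdot\|_{\mathcal B}$ bounds the uncertainty of all critics at once. The *width* of a state is
$$W(s)=\max_{\theta\in\Theta}\|\phi(s,\pi(s,\theta))\|_{\mathcal B}.$$
At every step the algorithm follows a policy that attains this maximum. It groups transitions into buckets whose features point in nearly the same direction relative to $\mathcal B$, so that summing over a bucket amplifies errors only slightly.

For $N\ge2$ and $\varepsilon\in[1/N,1]$, set
$$\beta=\sqrt\gamma,\quad \eta=\frac{1-\beta}{4},\quad M=1+2H\log(2N),\quad \ell=\log(4|\Theta|N^2M),\quad \Lambda=\frac{16\ell}{\eta^2\varepsilon}.$$
Note that $1/(8H)\le\eta\le1/4$. Fix a $\sqrt\eta$-net $\mathcal N$ of the ball of radius $3\sqrt d$ with $|\mathcal N|\le(49d/\eta)^{d/2}$, and set
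$$K=\big(1+d\log_2(4N)\big)\big(2d+|\mathcal N|(4d/\eta+2)\big),\qquad N_0=\lceil K(\Lambda+4)/\varepsilon\rceil .$$

Buckets are labelled using an invertible matrix $U$ whose columns lie in $\mathcal B$. Given $v$ with $\|v\|_{\mathcal B}=1+\eta$, let $\xi=U^{-1}v$. If $|\xi_j|>2$ for some $j$, then $v$ receives the *overflow label* $(j,\operatorname{sign}\xi_j)$. Otherwise its label is a point $g\in\mathcal N$ with
$$\|g-\xi\|^2\le\min\{4d,\ \operatorname{dist}^2(g,U^{-1}\mathcal B)-\eta\}.\tag{1}$$
Such a point exists by Lemma A.1. Ties are broken in a fixed order.

---

**Algorithm 1** Shared temporal difference evaluation

Initialize $\mathcal B=\{v:\|v\|\le1/2\}$, $U=I/2$, and $\mathcal C_\theta=\{w:\|w\|\le1\}$ for all $\theta$. In each episode $n=1,\dots,N_0$, repeat for $t=0,1,\dots$:

1. Compute the mass $\omega_t=\beta^tW(s_t)$. If $\omega_t<\varepsilon$, stop recording and finish the episode with any policy.
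2. Let $a_t=\pi(s_t,\theta)$ for a $\theta$ attaining $W(s_t)$, and let $v_t=(1+\eta)\phi(s_t,a_t)/W(s_t)$. Assign the transition to the open bucket with the label of $v_t$, opening one if needed.
3. Play $a_t$, observe the reward and $s_{t+1}$, and record $\omega_t^+=\beta^{t+1}W(s_{t+1})$.
4. If this bucket now has $\sum\omega_t\ge\Lambda$, close it as follows, with all sums taken over its transitions.
   - For every $\theta$, intersect $\mathcal C_\theta$ with $\{w:|\sum\beta^t\delta_t(\theta,w)|\le\eta\Lambda/2\}$.
   - The bucket *succeeds* if $\beta\sum\omega_t^+\le(1-2\eta)\sum\omega_t$, and *fails* otherwise. On success, replace $\mathcal B$ by $\operatorname{conv}(\mathcal B\cup\{\pm\bar v\})$, where $\bar v=\sum\omega_tv_t/\sum\omega_t$.
   - On success with an overflow label $(j,\pm)$, also replace column $j$ of $U$ by $\bar v$ and abandon all open buckets.

Finally, choose $\hat w(\theta)\in\mathcal C_\theta$, or $\hat w(\theta)=0$ if this set is empty, and return
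$$\hat J(\theta)=\frac1{N_0}\sum_{n=1}^{N_0}\phi\big(s_0^n,\pi(s_0^n,\theta)\big)^\top\hat w(\theta).$$

---

For a sufficiently large absolute constant $C_0$, write
$$\kappa=(C_0dH)^{d/2}H^3\log(|\Theta|HN)\log N\ \ge1.$$

**Proposition 3.1.** *Let $\Theta$ be finite and let Assumption 2.1 hold. Then $N_0\le\kappa/\varepsilon^2$. If $N_0\le N$, then with probability at least $1-1/N$,*
$$\max_{\theta\in\Theta}|\hat J(\theta)-J(\theta)|\le16H\varepsilon .$$

For $N\ge\kappa$, the choice $\varepsilon=\sqrt{\kappa/N}$ therefore identifies a parameter within $32H\sqrt{\kappa/N}$ of the best one.

*Remark 3.2.* The weight and bucket of a transition are fixed before its next state is drawn. In a regression that takes $(s,s^+,\theta)$ as its input, as in Lederer et al. (2026), the residual is a function of the input. Under stochastic transitions it is then generally not centred given that input. We therefore do not use their error bound.

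### 3.3. Regret Upper Bound

We run Algorithm 1 and then commit to a maximizer of $\hat J$.

**Theorem 3.3.** *Under Assumption 2.1 with finite $\Theta$, for every $N\ge2$ there is an unrestricted learner with*
$$R_N\le37H\kappa^{1/3}N^{2/3}=37\,(C_0dH)^{d/6}H^2\big(\log(|\Theta|HN)\log N\big)^{1/3}N^{2/3}.$$
*Under Assumptions 2.1 and 2.2, the same bound holds with $|\Theta|$ replaced by $\lceil\sqrt{d_\theta}N\rceil^{d_\theta}$, up to an additive constant that depends only on $\nu$.*

The number of policy parameters has left the exponent of $N$, and the bound improves on the black-box rate whenever $d_\theta>\nu$. The learner only plays actions proposed by policies in the class. It enumerates that class, so the guarantee is statistical and not computational.

### 3.4. Regret Lower Bound

Exploring first and committing later is usually wasteful, and optimism usually turns an $\varepsilon^{-2}$ sample complexity into $\sqrt N$ regret. Our main result shows that no method achieves this here.

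**Theorem 3.4.** *Fix $\gamma\in(0,1)$. In each case below and for all sufficiently large $N$, there are a policy class, features, a reward function and an initial state, all known to the learner, with the following property. For every unrestricted learner, some transition kernel satisfies the stated assumptions and forces the stated regret.*

*(a) Fix $\nu>1$, $d_\theta\ge q=\max\{7,\lceil2\nu\rceil+2\}$ and $d\ge q+3$. Under Assumptions 2.1 and 2.2,*
$$R_N\ge c\,N^{2/3}/(\log N)^{C}.$$

*(b) Fix $d\ge10$ and let $P\ge2^d$. Under Assumption 2.1 with $|\Theta|\le P$,*
$$R_N\ge c\,\min\Big\{\sqrt{P^{1-4/(d-3)}N},\ N^{2/3}\Big\}\Big/(\log N)^{C}.$$

*The constants $c,C>0$ and the threshold on $N$ depend only on the fixed quantities.*

The construction hides one policy that is better than the others by $\varepsilon$. Linearity forces this advantage to appear in its critic also at state-action pairs that belong to other policies. We arrange that those traces can only be seen after taking suboptimal actions.

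Not all such actions can be expensive. In fixed dimension, a large class contains policies with almost identical critics, and switching between them costs almost nothing. The proof therefore builds a ladder of $O(\log\log N)$ tests. Cheap tests reveal information only about nearby policies, and distant policies receive their advantage further up the ladder. Every test that has a cost yields $\tilde O(\varepsilon^2)$ information per unit of cost, and the single free test yields a negligible amount. The learner must pay about $\min\{N\varepsilon,\varepsilon^{-2}\}$, which is $N^{2/3}$ at $\varepsilon=N^{-1/3}$.

Combining Theorems 3.3 and 3.4 gives the minimax rate.

**Corollary 3.5.** *Under the conditions of Theorem 3.4(a), the minimax regret is $\tilde\Theta(N^{2/3})$. The same holds under Assumption 2.1 for classes of at most $P$ policies, if $d\ge10$ and $N\le P\le N^{O(1)}$.*

For the common choices $\nu=3/2$ and $\nu=5/2$, the conditions read $d_\theta\ge7$ and $d\ge10$. For smaller finite classes, Theorem 3.4(b) shows that the better of two simple strategies is optimal up to a factor $\tilde O(P^{2/(d-3)})$. One treats the policies as unrelated arms, and the other explores and then commits.

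### 3.5. Necessity of Switching and of the Dimension Dependence

Algorithm 1 departs from the BO protocol by changing the parameter within a roll-out. Without this freedom, trajectories bring no improvement in the worst-case rate.

**Theorem 3.6.** *Let $d\ge2$. Under Assumptions 2.1 and 2.2, for every fixed $d_\theta\ge1$, the minimax regret of fixed-parameter learners is $\tilde\Theta(N^{(\nu+d_\theta)/(2\nu+d_\theta)})$. Under Assumption 2.1 with $2\le|\Theta|\le N$, it is $\tilde\Theta(\sqrt{|\Theta|N})$.*

The factor $H^{d/6}$ in Theorem 3.3 is also unavoidable.

**Theorem 3.7.** *Let $d\ge3$, $H\ge64$ and $P=\lceil(H/16)^{(d-2)/2}\rceil$. Under Assumption 2.1 with $|\Theta|=P$, the minimax regret of unrestricted learners is at least $c\min\{N/H,\sqrt{PN/H^3}\}$ for every $N$, with an absolute constant $c>0$.*

At $N=P$ this is at least $c(H/16)^{(d-2)/6}H^{-3/2}N^{2/3}$. Hence, in a bound of the form of Theorem 3.3 that holds for all $N$, the exponent of $H$ can be lowered by at most an absolute constant.

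*Table 1. Minimax regret under Assumption 2.1, up to logarithmic factors, for fixed dimensions and discount factor.*

| Learner | Matérn class ($d_\theta\ge q$, $d\ge q+3$) | $P$ policies ($d\ge10$, $2^d\le P\le N$) |
|---|---|---|
| Fixed-parameter | $N^{(\nu+d_\theta)/(2\nu+d_\theta)}$ | $\sqrt{PN}$ |
| Unrestricted, upper bound | $N^{2/3}$ | $\min\{\sqrt{PN},N^{2/3}\}$ |
| Unrestricted, lower bound | $N^{2/3}$ | $\min\{\sqrt{P^{1-4/(d-3)}N},N^{2/3}\}$ |

## 4. Related Work

Value functions that take policy parameters as inputs were studied empirically by Faccio et al. (2021) and brought into BO by Lederer et al. (2026), whose work prompted our question. Hu & Simchi-Levi (2026) determine the minimax regret when rewards and transition densities lie in a Sobolev RKHS. We place no such condition on the dynamics.

With linear features, $\sqrt N$ regret is attainable in linear MDPs (Jin et al., 2020) and under Bellman completeness (Zanette et al., 2020). If *all* policies have linear action values, polynomial sample complexity is attainable (Weisz et al., 2023). Karimi & Tan (2025) restrict linearity to a given class and prove computational hardness. We are not aware of an earlier regret lower bound above $\sqrt N$ for their model in fixed dimension.

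Agnostic policy search without a critic has been studied under low-rank dynamics (Sekhari et al., 2021) and under conditions on the policy class (Jia et al., 2023). In that setting, the preprint arXiv:2612.24588 gives an example in which switching between candidates saves a factor of the horizon.

Several of our tools have earlier sources. The exponent $2/3$ is characteristic of problems in which information must be bought with suboptimal actions, such as partial monitoring (Cesa-Bianchi et al., 2006) and sparse linear bandits (Hao et al., 2020). The new ingredient here is the ladder, which reconciles this mechanism with exactly linear critics of constant dimension. Hiding a smooth bump follows Scarlett et al. (2017). Theorem 3.7 adapts the constructions of Weisz et al. (2021) and Wang et al. (2021) for linear optimal values, so that every policy in the class becomes realizable. Algorithm 1 draws on average Bellman errors (Jiang et al., 2017), limited extrapolation (Zanette et al., 2019), determinant-doubling basis exchanges (Awerbuch & Kleinberg, 2008), and Dudley's (1974) approximation of convex bodies.

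## 5. Conclusion and Outlook

With a linear action-value critic of fixed dimension, temporal differences remove the number of policy parameters from the regret exponent, provided the learner may switch policies within a roll-out. Once the dimensions exceed the thresholds of Theorem 3.4, the optimal exponent is exactly $2/3$.

We have not determined the exponent of unrestricted learners below those thresholds. Our hard instances also use large action sets and rapidly varying features. It remains open which natural restrictions on actions or features restore $\sqrt N$ regret.

## References

- Audibert, J.-Y., Bubeck, S. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. JCSS, 2008.
- Cesa-Bianchi, N., Lugosi, G., Stoltz, G. Regret minimization under partial monitoring. Math. Oper. Res., 2006.
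- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- Faccio, F., Kirsch, L., Schmidhuber, J. Parameter-based value functions. ICLR, 2021.
- Hao, B., Lattimore, T., Wang, M. High-dimensional sparse linear bandits. NeurIPS, 2020.
- Hu, H., Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Jin, C., Yang, Z., Wang, Z., Jordan, M. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- Kanagawa, M., Hennig, P., Sejdinovic, D., Sriperumbudur, B. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.
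- Karimi, S., Tan, X. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.
- Lederer, A., Srivastava, A., Bagatella, M., Krause, A. Policy search via Bayesian optimization with temporal difference Gaussian processes. ICML, 2026.
- Li, Z., Scarlett, J. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- Salgia, S., Vakili, S., Zhao, Q. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. NeurIPS, 2021.
- Scarlett, J., Bogunovic, I., Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory, 2012.
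- Wang, Y., Wang, R., Kakade, S. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
- Weisz, G., Amortila, P., Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- Weisz, G., György, A., Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.
- When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.
- Zanette, A., Lazaric, A., Kochenderfer, M., Brunskill, E. Limiting extrapolation in linear approximate value iteration. NeurIPS, 2019.
- Zanette, A., Lazaric, A., Kochenderfer, M., Brunskill, E. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

## A. Analysis of Algorithm 1

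The body $\mathcal B$ only grows and the sets $\mathcal C_\theta$ only shrink. In particular, $W\le2$ at all times. A transition is recorded only if $2\beta^t\ge1/N$, so each episode contributes at most $M$ transitions.

**Lemma A.1.** *If $\|v\|_{\mathcal B}=1+\eta$ and $\xi=U^{-1}v$ satisfies $\|\xi\|_\infty\le2$, then some $g\in\mathcal N$ satisfies (1).*

*Proof.* The body $\mathcal B'=U^{-1}\mathcal B$ contains the unit $\ell_1$-ball, hence the Euclidean ball of radius $1/\sqrt d$. Let $e$ be an outer unit normal of $\mathcal B'$ at the boundary point $\xi/(1+\eta)$. For all $x\in\mathcal B'$,
$$e^\top(\xi-x)\ge\eta\max_{x'\in\mathcal B'}e^\top x'\ge\eta/\sqrt d .$$
Since $\|\xi+\sqrt d\,e\|\le3\sqrt d$, there is a net point $g=\xi+\sqrt d\,e+\zeta$ with $\|\zeta\|^2\le\eta$. It satisfies $\|g-\xi\|^2\le4d$. For $x\in\mathcal B'$,
$$\|g-x\|^2-\|g-\xi\|^2=2\sqrt d\,e^\top(\xi-x)+2\zeta^\top(\xi-x)+\|\xi-x\|^2\ge2\eta-\|\zeta\|^2\ge\eta.\qquad\square$$

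**Lemma A.2.** *At most $K$ buckets succeed, are abandoned, or remain open at the end.*

*Proof.* Call a period during which $U$ is constant a phase. When an overflow bucket $(j,\pm)$ succeeds, convexity gives $|(U^{-1}\bar v)_j|>2$, so the exchange at least doubles $|\det U|$. Every recorded vector has $\|v_t\|\le2/\varepsilon\le2N$. Thus $|\det U|$ starts at $2^{-d}$ and never exceeds $(2N)^d$, and there are at most $1+d\log_2(4N)$ phases.

Fix a phase. Each of the $2d$ overflow labels contributes at most one bucket to the count. For $g\in\mathcal N$, the quantity $F_g=\operatorname{dist}^2(g,U^{-1}\mathcal B)$ is nonincreasing during the phase. Suppose a bucket with label $g$ is opened when $F_g=F$ and later succeeds. Each of its vectors satisfies $\|g-U^{-1}v_t\|^2\le\min\{4d,F-\eta\}$ by (1), and so does their convex combination $\bar v$. Hence $F_g\le\min\{4d,F-\eta\}$ afterwards.

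Buckets with the same label do not overlap in time. Label $g$ therefore has at most $4d/\eta+1$ successes and one unfinished bucket per phase. $\square$

**Lemma A.3.** *At all times, $|v^\top(w-w')|\le\|v\|_{\mathcal B}$ for all $v\in\mathbb R^d$, $\theta\in\Theta$ and $w,w'\in\mathcal C_\theta$.*

*Proof.* The claim says that $|v^\top(w-w')|\le1$ on $\mathcal B$, which holds initially. It suffices to verify it for each added vector $\bar v$. Let $w,w'$ lie in the updated set $\mathcal C_\theta$, and put $\Delta=w-w'$. Both points belonged to all earlier versions of $\mathcal C_\theta$. By induction, every transition in the bucket satisfies
$$\gamma\beta^t\big|\phi(s_{t+1},\pi(s_{t+1},\theta))^\top\Delta\big|\le\beta\omega_t^+ .$$
Subtracting the constraints for $w$ and $w'$, and then using success and $\sum\omega_t\ge\Lambda$, gives
$$\Big|\sum\beta^t\phi(s_t,a_t)^\top\Delta\Big|\le\eta\Lambda+\beta\sum\omega_t^+\le(1-\eta)\sum\omega_t .$$
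Since $\bar v=(1+\eta)\sum\beta^t\phi(s_t,a_t)/\sum\omega_t$, we obtain $|\bar v^\top\Delta|\le1-\eta^2$. $\square$

**Lemma A.4.** *The total mass $S$ of all recorded transitions is at most $N_0\varepsilon/\eta$.*

*Proof.* Let $S^+$ be the sum of all recorded $\omega_t^+$. If $\mathcal B$ does not change in step $t$, then $\omega_t^+=\omega_{t+1}$. This mass is either recorded, or is below $\varepsilon$ and ends the recording of its episode. The body changes at most $K$ times, so $S^+\le S+N_0\varepsilon+2K$.

Every bucket has mass at most $\Lambda+2$. By Lemma A.2, the failed buckets have total mass at least $S-K(\Lambda+2)$. Summing their defining inequalities gives
$$(1-2\eta)\big(S-K(\Lambda+2)\big)\le\beta S^+\le\beta S+N_0\varepsilon+2K .$$
Since $1-2\eta-\beta=2\eta$, it follows that $2\eta S\le K(\Lambda+4)+N_0\varepsilon\le2N_0\varepsilon$. $\square$

**Proof of Proposition 3.1.** From $\eta\ge1/(8H)$ we get $K\le(CdH)^{d/2}H\log N$ and $\Lambda\le CH^2\log(|\Theta|HN)/\varepsilon$ for an absolute constant $C$. This gives $N_0\le\kappa/\varepsilon^2$.

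Number the buckets in the order in which they are opened. There are at most $NM$ of them. Fix a bucket number and a parameter $\theta$. By the Bellman equation,
$$\delta_t(\theta,w(\theta))=\gamma\big(\mathbb E[V(s_{t+1},\theta)\mid s_t,a_t]-V(s_{t+1},\theta)\big).$$
This variable is conditionally centred and lies in an interval of length two. Membership in the bucket is decided before $s_{t+1}$ is drawn, and the bucket has at most $\Lambda/\varepsilon+1\le2\Lambda/\varepsilon$ members. The Azuma–Hoeffding inequality gives
$$\Pr\Big(\Big|\sum\beta^t\delta_t(\theta,w(\theta))\Big|>\eta\Lambda/2\Big)\le2e^{-\eta^2\Lambda\varepsilon/16}=2e^{-\ell}.$$

The initial states are independent and $N_0\ge2\ell/\varepsilon^2$. By Hoeffding's inequality, the average of $V(s_0^n,\theta)$ is within $\varepsilon$ of $J(\theta)$ except with probability $2e^{-\ell}$. A union bound leaves total failure probability at most $2|\Theta|(NM+1)e^{-\ell}\le1/N$.

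Outside this event, $w(\theta)\in\mathcal C_\theta$ throughout. By Lemma A.3, the $n$-th term of $\hat J(\theta)$ differs from $V(s_0^n,\theta)$ by at most the mass $\omega_0$ of episode $n$. That mass is either recorded or below $\varepsilon$. Lemma A.4 now yields
$$|\hat J(\theta)-J(\theta)|\le S/N_0+2\varepsilon\le2\varepsilon/\eta\le16H\varepsilon.\qquad\square$$

**Proof of Theorem 3.3.** Let $\varepsilon=(\kappa/N)^{1/3}\ge1/N$. If $\varepsilon>1$, any fixed policy has regret at most $2N\le2N\varepsilon$. Otherwise $N_0\le\kappa/\varepsilon^2=N\varepsilon\le N$. Each exploration episode costs at most $1+2H\le3H$. Each later episode costs at most $32H\varepsilon$ on the event of Proposition 3.1, and at most $2$ off it. Hence $R_N\le35HN\varepsilon+2\le37HN\varepsilon$.

Under Assumption 2.2 and $\nu>1$,
$$|J(\theta)-J(\theta')|\le\sqrt{2-2k(\theta,\theta')}\le c_\nu\|\theta-\theta'\| .$$
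Apply the finite result to a grid with $\lceil\sqrt{d_\theta}N\rceil$ points per axis. Its covering radius is at most $1/N$, which adds at most $c_\nu$ to the regret. $\square$

## B. The $N^{2/3}$ Lower Bound

All our lower bounds compare a null model with $I$ alternatives that differ from it only in the means of some observed random signs. Let $\mathbb P_i$ be the law of the interaction in model $i$, where $i=0$ is the null. For $|\alpha|\le1/2$, the Kullback–Leibler divergence from an unbiased sign to one with mean $\alpha$ is $-\frac12\log(1-\alpha^2)\le\alpha^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most the $\mathbb P_0$-expected sum of the squared means that model $i$ assigns to the observed signs.

**Lemma B.1.** *Let $T_1,\dots,T_I\ge0$ be functions of the interaction with $\sum_iT_i\le N$. If $\frac1I\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/8$, then $\mathbb E_iT_i\le N/I+N/4$ for some $i$.*

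*Proof.* Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+N\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_i)/2}$. Average over $i$ and apply Jensen's inequality. $\square$

**Bumps.** Fix a smooth $b:\mathbb R^{d_\theta}\to[0,1]$ with $b(0)=1$ and support in the open ball of radius $1/2$. Let $c_b=\sup\|\nabla b\|$. For $h\le1$ and $h$-separated points $\theta_1,\dots,\theta_I$, define
$$b_i(\theta)=b\big((\theta-\theta_i)/h\big),\qquad b_0=0,\qquad Y_y(\theta)=\sum_{j=1}^Iy_jb_j(\theta)\quad\text{for }y\in\{\pm1\}^I .$$
The supports are disjoint, so $|Y_y|\le1$ and $Y_y$ is $(c_b/h)$-Lipschitz. The Matérn RKHS on the cube is the Sobolev space of order $\nu+d_\theta/2$, with an equivalent norm (see Kanagawa et al., 2018). It therefore contains all polynomials, and scaling gives $\|b_i\|_k\le Ch^{-\nu}$.

**Policies.** Let $7\le q\le d_\theta$, $m\ge2$, $h=1/m$ and $I=m^q$. Partition the face $\mathcal Z=[0,1]^q\times\{0\}^{d_\theta-q}$ into $I$ equal cubes with centres $\theta_i$. Write $\bar a$ for the orthogonal projection of $a$ onto $\mathcal Z$.

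In the *smooth case*, $\Theta=[0,1]^{d_\theta}$. In the *finite case*, $d_\theta=q$ and $\Theta=\{\theta_1,\dots,\theta_I\}$. In both cases $\mathcal A=\Theta$ and $\pi(s,\theta)=\theta$.

**The ladder.** Let $L=1+\lceil\log_{7/6}\log_2m\rceil$, and define radii and noise levels
$$\tau_l=h^{(6/7)^l}\ \ (0\le l<L),\qquad\tau_L=\infty,\qquad\sigma_l=\frac{\tau_{l-1}^2}{2L}\ \ (1\le l\le L).$$
The radii increase, with $\tau_0=h$ and $\tau_{L-1}\ge1/2$. We will choose $\varepsilon,\sigma_0>0$ such that
$$2\varepsilon\le\sigma_0\le\sigma_1/2,\tag{2}$$
$$-\|a-z\|^2+\sigma_0\big(Y_y(a)-Y_y(z)\big)\le\varepsilon/8\quad\text{for all }a,z\in\Theta\text{ and all }y,\tag{3}$$
$$5^qN\varepsilon^2\big(h^q/\sigma_0^2+8L^3\varepsilon\big)\le1/8.\tag{4}$$

**The MDPs.** The states are the initial state $s_{\rm in}$, an absorbing state $s_{\rm end}$ with zero reward, and triples $(l,z,y)$. A triple consists of a level $l\in\{0,\dots,L\}$, a location $z\in\mathcal Z$ and signs $y\in\{\pm1\}^I$.

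Action $a$ in $s_{\rm in}$ gives no reward and leads to level $0$ at location $\bar a$. In state $(l,z,y)$, action $a$ gives reward $\lambda\gamma^{-l}u$, where $\lambda>0$ is a scale factor and the *payoff* $u$ is defined as follows.

- If $\|a-z\|\le\tau_l$, the action *stops*. Its payoff is $u=-(1-l/L)\|a-z\|^2+\sigma_lY_y(a)$, and the next state is $s_{\rm end}$.
- Otherwise the action *continues*. Its payoff is $u=-\|a-z\|^2/L$, and the process enters level $l+1$ at the same location.

Whenever a level is entered, $y$ is drawn afresh with independent coordinates. In model $0$ they are all unbiased. In model $i\ge1$, the coordinate $y_i$ has mean $\varepsilon/\sigma_l$ if $\|\theta_i-z\|\le2\tau_l$, and all other means are zero. By (2), these means are at most $1/2$.

Level $l$ occurs at time $l+1$. The discounted return of an episode is therefore $\gamma\lambda$ times its total payoff.

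**Lemma B.2.** *Let $\lambda=c_0\gamma^L$ for a small constant $c_0>0$ that does not depend on $m$ or $N$. All models satisfy Assumption 2.1 with a common feature map of dimension $q+3$. In the smooth case they also satisfy Assumption 2.2, provided $\varepsilon\le(2h)^\nu$. Moreover, $\sup J=0$ in model $0$, and $\sup J=\gamma\lambda\varepsilon$ in every other model.*

*Proof.* We claim that in model $i$, the expected total payoff of policy $\theta$ on entering level $l$ at location $z$, before $y$ is drawn, is
$$G_l(z,\theta)=-(1-l/L)\|\theta-z\|^2+\varepsilon b_i(\theta).$$
Suppose $\theta$ stops at level $l$. If $b_i(\theta)>0$, then $\|\theta_i-z\|\le\tau_l+h/2\le2\tau_l$, so $y_i$ is biased. In all cases $\mathbb E[\sigma_lY_y(\theta)]=\varepsilon b_i(\theta)$, as required. If $\theta$ continues, then $l<L$, and backward induction gives the total $-\|\theta-z\|^2/L+G_{l+1}(z,\theta)=G_l(z,\theta)$.

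Consequently, $Q(s,a,\theta)=r(s,a)$ if $(s,a)$ leads to $s_{\rm end}$. If it leads to level $l$ at location $z$, then
$$Q(s,a,\theta)=r(s,a)+\lambda\gamma^{1-l}G_l(z,\theta).$$
Expanding the square shows that $Q=\tilde\phi(s,a)^\top\tilde w(\theta)$ with
$$\tilde w(\theta)=\big(1,\ \theta^{(1)},\dots,\theta^{(q)},\ \|\theta\|^2,\ \varepsilon b_i(\theta)\big),$$
where $\theta^{(j)}$ is the $j$-th coordinate. The map $\tilde\phi$ does not depend on $i$, and $\|\tilde\phi\|\le C\lambda\gamma^{-L}$. Furthermore,
$$J(\theta)=\gamma\lambda\big(-\|\theta-\bar\theta\|^2+\varepsilon b_i(\theta)\big),$$
which gives the stated suprema.

The Euclidean norm of $\tilde w(\theta)$ is bounded by a constant. If $\varepsilon\le(2h)^\nu$, so are the RKHS norms of its coordinates and of $J/\lambda$. Dividing $\tilde w$ by a constant, multiplying $\tilde\phi$ by the same constant, and taking $c_0$ small gives all the normalizations. $\square$

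**Lemma B.3.** *Under (2)–(4), every unrestricted learner has $R_N\ge\frac38\gamma\lambda N\varepsilon$ in one of the models.*

*Proof.* Consider an episode with location $z$ and level-$0$ signs $y$ that stops at level $l^*$. Define its *testing cost* as $D=\sum_{l=1}^{l^*}\sigma_l$. Whatever actions are taken,
$$\text{total payoff}\le\sigma_0Y_y(z)+\varepsilon/8-D/2.\tag{5}$$
For $l^*=0$ this is (3). For $l^*\ge1$, the step into level $l$ has payoff at most $-\tau_{l-1}^2/L=-2\sigma_l$, and the final payoff is at most $\sigma_{l^*}$. The total is thus at most $-D$. Since $D\ge\sigma_1\ge2\sigma_0$, we have $-D\le-D/2-\sigma_0$, and (5) follows from $Y_y\ge-1$.

The location is chosen before $y$ is drawn, so $\sigma_0Y_y(z)$ has conditional mean $\varepsilon b_i(z)$ in model $i$. Let $D_{\rm tot}$ be the sum of the testing costs over all episodes. Let $T_i$ be the number of episodes with $b_i(z)>0$, so that $\sum_iT_i\le N$. By (5) and Lemma B.2, the regrets in model $0$ and model $i$ satisfy
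$$\frac{R_N^{(0)}}{\gamma\lambda}\ge\frac12\mathbb E_0D_{\rm tot}-\frac{N\varepsilon}8,\qquad\frac{R_N^{(i)}}{\gamma\lambda}\ge\frac78N\varepsilon-\varepsilon\,\mathbb E_iT_i.\tag{6}$$
If $\mathbb E_0D_{\rm tot}\ge N\varepsilon$, the first inequality proves the lemma. Assume from now on that $\mathbb E_0D_{\rm tot}<N\varepsilon$.

Let $f_l$ be the largest fraction, over locations $z$, of indices $i$ with $\|\theta_i-z\|\le2\tau_l$. For $l<L$, counting grid points gives
$$f_l\le(4\tau_l/h+1)^q/I\le(5\tau_l)^q .$$
In particular $f_0\le5^qh^q$. For $1\le l<L$ we have $\tau_l^q\le\tau_l^7=\tau_{l-1}^6$. At the top level, $f_L=1\le64\tau_{L-1}^6$. Hence
$$f_l\le5^q\tau_{l-1}^6=5^q\cdot8L^3\sigma_l^3\qquad(1\le l\le L).$$

Averaged over $i$, an entry into level $l$ contributes at most $f_l\varepsilon^2/\sigma_l^2$ to the divergence. For $l\ge1$ this is at most $5^q\cdot8L^3\varepsilon^2\sigma_l$, which is proportional to the cost of the test. Summing over levels and episodes and using (4),
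$$\frac1I\sum_{i=1}^I\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le5^q\varepsilon^2\Big(\frac{Nh^q}{\sigma_0^2}+8L^3\,\mathbb E_0D_{\rm tot}\Big)\le\frac18 .$$
Since $I\ge4$, Lemma B.1 gives an $i$ with $\mathbb E_iT_i\le N/2$. The second inequality in (6) completes the proof. $\square$

**Proof of Theorem 3.4.** In both cases below $m\le N$, so $L=O(\log\log N)$ and $\gamma\lambda/L\ge c(\log N)^{-C}$. Let $c_1\in(0,1/8]$ be a sufficiently small constant.

*(a)* Use the smooth case, pad the features with zeros to dimension $d$, and set
$$m=\big\lceil N^{2/(3(q-2))}\big\rceil,\qquad\varepsilon=\frac{c_1N^{-1/3}}L,\qquad\sigma_0=\frac{h\sqrt{\varepsilon/2}}{c_b}.$$

- Since $q-2\ge2\nu$, we have $\varepsilon\le N^{-1/3}\le(2h)^\nu$, so Lemma B.2 applies.
- Condition (2) is equivalent to $8\varepsilon\max\{c_b^2,L^2/c_b^2\}\le h^2$. It holds for large $N$, because $q\ge7$ gives $h^2\ge N^{-4/15}/4$.
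- The left side of (3) is at most $\max_{x\ge0}(-x^2+\sigma_0c_bx/h)=\sigma_0^2c_b^2/(4h^2)=\varepsilon/8$.
- Since $h^{q-2}\le N^{-2/3}$, the left side of (4) is at most $5^q(2c_b^2c_1+8c_1^3)$. This is at most $1/8$ for small $c_1$.

Lemma B.3 gives $R_N\ge\frac38c_1(\gamma\lambda/L)N^{2/3}$.

*(b)* Use the finite case with $q=d-3$, and set
$$m=\Big\lfloor\min\big\{P^{1/q},N^{1/(3(q-4))}\big\}\Big\rfloor,\qquad\varepsilon=\frac{c_1}L\sqrt{\frac{m^{q-4}}N},\qquad\sigma_0=\frac{\sigma_1}2=\frac{h^2}{4L}.$$
For large $N$ we have $m\ge2$, and the class has $m^q\le P$ policies.

- Since $q\ge7$, we have $m^q\le N$. Thus $2\varepsilon/\sigma_0=8c_1\sqrt{m^q/N}\le1$, which gives (2).
- Distinct $a,z\in\Theta$ satisfy $\|a-z\|^2\ge h^2\ge2\sigma_0$, which gives (3).
- Since $m^{q-4}\le N^{1/3}$, the left side of (4) is at most $5^q(16c_1^2+8c_1^3)$. This is at most $1/8$ for small $c_1$.

Lemma B.3 gives $R_N\ge\frac38c_1(\gamma\lambda/L)\sqrt{m^{q-4}N}$. Finally, $m^{q-4}\ge2^{-q}\min\{P^{1-4/q},N^{1/3}\}$. $\square$

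## C. Fixed Parameters and the Dependence on the Dimension

Both constructions use $\mathcal A=\Theta$ and $\pi(s,\theta)=\theta$. They have an initial state $s_{\rm in}$ and an absorbing state $s_{\rm end}$, both with zero reward. Signs are drawn afresh and independently whenever a state is entered. They are unbiased in model $0$, and also in model $i$ unless stated otherwise.

**Proof of Theorem 3.6.** The upper bounds are those of Section 3.1. For the lower bounds, partition $[0,1]^{d_\theta}$ into $I=m^{d_\theta}$ cubes of side $h=1/m$, where $2\le I\le N$, with a bump $b_j$ at each centre. Let $j(a)$ be the index of the cube containing $a$, and let $\varepsilon=\frac14\sqrt{I/N}$. Model $i$ is defined as follows.

- Action $a$ in $s_{\rm in}$ leads to $(j(a),y)$, where the sign $y$ has mean $\gamma\varepsilon\mathbf 1\{j(a)=i\}$.
- In $(j,y)$, an action with $j(a)=j$ earns $\lambda yb_j(a)$ and leads to $s_{\rm end}$. Any other action earns nothing and leads to $(\star,y')$, where $y'\in\{\pm1\}^I$ and $y'_i$ has mean $\varepsilon$.
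- In $(\star,y')$, action $a$ earns $\lambda Y_{y'}(a)$ and leads to $s_{\rm end}$.

Policy $\theta$ has expected value $\lambda\varepsilon b_i(\theta)$ on entering $\star$. On entering $(j,\cdot)$ it has expected value $\gamma\lambda\varepsilon b_i(\theta)$, whether or not $j(\theta)=j$. Hence
$$Q(s,a,\theta)=r(s,a)+\lambda\chi(s,a)\,\varepsilon b_i(\theta),\qquad J(\theta)=\gamma^2\lambda\varepsilon b_i(\theta),$$
for a known function $\chi$ with values in $\{0,\gamma,\gamma^2\}$. For a small constant $\lambda$, Assumption 2.1 holds with $d=2$. Assumption 2.2 holds as well if $\varepsilon\le h^\nu$.

A fixed-parameter learner never reaches $\star$. Let $T_i$ count the episodes with $j(\theta_n)=i$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\varepsilon^2\mathbb E_0T_i$, and the average of these bounds is $\varepsilon^2N/I=1/16$. Lemma B.1 gives a model with $\mathbb E_iT_i\le3N/4$. In that model,
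$$R_N\ge\gamma^2\lambda\varepsilon N/4=\gamma^2\lambda\sqrt{IN}/16 .$$
For the smooth class take $m=\lfloor N^{1/(2\nu+d_\theta)}\rfloor$, which ensures $\varepsilon\le h^\nu$ and gives the claimed rate. For a finite class take $d_\theta=1$ and $m=|\Theta|$, and keep only the centres. $\square$

**Proof of Theorem 3.7.** By volume comparison, the ball of radius $1/2$ in $\mathbb R^{d-2}$ contains $P$ points $x_j$ at mutual distance at least $2/\sqrt H$. The unit vectors $v_j=(\sqrt{1-\|x_j\|^2},x_j)\in\mathbb R^{d-1}$ satisfy
$$0\le v_j^\top v_{j'}\le1-2/H\le\gamma^2\qquad(j\ne j').$$
Let $\Theta=\{1,\dots,P\}$ and $\varepsilon=\frac14\min\{1,\sqrt{P/(NH)}\}$. In model $i$, the sign of a state $(j,y)$ has mean $\varepsilon\mathbf 1\{j=i\}$.

- Action $a$ in $s_{\rm in}$ leads to $(a,y)$.
- In $(j,y)$, action $j$ earns $\lambda y/H$ and leads to $s_{\rm end}$.
- In $(j,y)$, an action $a\ne j$ earns $-\lambda(1-v_j^\top v_a)$. It leads to $(a,y')$ with probability $v_j^\top v_a/\gamma\le\gamma$, and to $s_{\rm end}$ otherwise.

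Checking the cases $j=\theta$ and $j\ne\theta$ shows that the expected value of policy $\theta$ on entering $(j,\cdot)$ is
$$\lambda\Big(-1+\big(1+\varepsilon\mathbf 1\{\theta=i\}/H\big)\,v_j^\top v_\theta\Big).$$
Thus $Q$ is linear in the $d$-vector $\big(1,(1+\varepsilon\mathbf 1\{\theta=i\}/H)v_\theta\big)$, with features that do not depend on $i$. Assumption 2.1 holds for a small absolute constant $\lambda$, and $\sup J=\gamma\lambda\varepsilon/H$ in model $i\ge1$.

Let $(j,y)$ be the first state after $s_{\rm in}$. Playing $a\ne j$ there costs at least $2\lambda/H$, and at most $\lambda/H$ can be earned afterwards. The discounted return of the episode is therefore at most $\gamma\lambda y/H$, whatever the learner does. If $T_i$ counts the episodes whose first action is $i$, the regret in model $i$ is at least $\gamma\lambda\varepsilon(N-\mathbb E_iT_i)/H$.

Each further sign is reached with conditional probability at most $\gamma$, so an episode reveals at most $H$ signs in expectation. Each sign is biased in only one model. The average divergence is thus at most $\varepsilon^2NH/P\le1/16$. Since $P\ge2$, Lemma B.1 gives a model with $\mathbb E_iT_i\le3N/4$. In that model,
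$$R_N\ge\frac{\gamma\lambda\varepsilon N}{4H}\ge c\min\Big\{\frac NH,\sqrt{\frac{PN}{H^3}}\Big\}.\qquad\square$$
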